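# Exact conditions of every order for strict local Pareto minima of smooth pseudoconvex problems, and the complexity of the general test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a necessary and sufficient condition for a strict local Pareto minimum of any order $m$ of finitely many pseudoconvex $C^m$ functions on $\mathbb R^n$. The condition is that a polyhedral cone, built recursively from the derivatives of the separate objectives, reduces to zero. The least order of such a minimum is $1$ or an even integer. For pseudoconvex polynomial objectives and constraints of fixed degree, with rational data, it can be computed in polynomial time without any constraint qualification. Without convexity, the unconstrained test of a fixed order $m$ for a fixed number $p$ of polynomial objectives takes polynomial time if $m\le2$, or if $m=3$ and $p\le2$. It is $\forall\mathbb R$-complete in all other cases. For nonsmooth convex objectives, the test of order $3$ is at least as hard as solving simple stochastic games.

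## 1. Introduction

In [1] Rahmo and Studniarski extended the lower and upper directional derivatives of order $m$ from [2] to vector functions, component by component. They applied them to the strict local Pareto minimizers of order $m$ defined by Jiménez [3]; see also [4,5]. Their necessary conditions use the upper derivative and their sufficient conditions use the lower one, and a characterization follows when both are finite and equal. Otherwise the gap can be wide. For a smooth unconstrained problem with nonzero gradients, both tests carry only first-order information, whatever $m$ is (Remark 14). So one would like to know when an exact test of order $m$ exists that can actually be carried out.

In this paper we construct such a test, for every $m$, for finitely many $C^m$ objectives on $\mathbb R^n$ that are convex or pseudoconvex (Theorem 11). It still uses only derivatives of the separate objectives. The new feature is that the $j$-th derivative of the $i$-th objective acts at order $j\mu_i$, where the integers $\mu_i$ are produced by the test itself. For polynomial objectives and constraints of this kind, with fixed degree and rational data, we compute the exact order in polynomial time, although it can be exponential in $n$ (Theorem 15). The same procedure finds the best local error bound exponent of a system of convex polynomial inequalities (Corollary 16). We then determine the complexity of the unconstrained test without convexity, for each fixed order and number of objectives (Theorem 19). Finally, we show that for nonsmooth convex objectives the test of order $3$ encodes simple stochastic games (Theorem 20).

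Exact conditions of orders $1$ and $2$ are classical; see [6]. For polynomial data, the results in [7–9] bound the order in terms of dimension and degree, but do not determine it for a given problem. The closest earlier work we know is that of Wang and Pang [10], who obtained an exponent for convex quadratic inequalities by counting the steps of a reduction procedure. Related facial reduction arguments appear in [11–13]. Our recursion belongs to this family, but beyond degree two the steps have different weights and must be taken in the right sequence. Lemma 3 adapts a normal form of Schulz [14]. For one objective, hardness in degree four goes back to [15,16], and local minima of cubics are treated in [17].

## 2. Flat subspaces of quasiconvex functions

The norm is Euclidean, $t_+:=\max\{t,0\}$, and $\operatorname{ri}$ denotes relative interior. The letters $c,C$ denote positive constants that may change from line to line. We write $D^j\varphi(0)y^j$ for the $j$-th derivative of $t\mapsto\varphi(ty)$ at $0$. Throughout, $m$ is a positive integer.

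**Definition 1.** A real function $\varphi$ is *$m$-admissible* at $\bar x$ if it is $C^m$ and quasiconvex on an open ball centered at $\bar x$, and either $\nabla\varphi(\bar x)\ne0$ or $\bar x$ is a local minimizer of $\varphi$.

Convex and pseudoconvex $C^m$ functions are $m$-admissible at every point.

**Lemma 2.** *Let $\varphi$ be $m$-admissible at $0$, with $\varphi(0)=0$ and $a:=\nabla\varphi(0)$. Then, near $0$,*
$$\varphi(x)=u(x)\big(\langle a,x\rangle+r(x)\big),\tag{1}$$
*where $u$ is continuous, $u(0)=1$, and $r$ is a nonnegative quasiconvex $C^m$ function with $r(0)=0$.*

**Proof.** If $a=0$, take $u=1$ and $r=\varphi$. Otherwise write $x=x'+se$, where $e=a/\|a\|^2$, $x'\perp a$ and $s=\langle a,x\rangle$. By the implicit function theorem, the zero set of $\varphi$ is locally a graph $s=-\rho(x')$, with $\rho\in C^m$, $\rho(0)=0$ and $\nabla\rho(0)=0$. Integrating $\partial\varphi/\partial s$ from this graph gives $\varphi=u\cdot(s+\rho(x'))$ with $u$ as required. The convex set $\{\varphi\le0\}$ is locally $\{s\le-\rho(x')\}$. Hence $\rho$ is convex near $0$, and therefore nonnegative. Put $r(x):=\rho(x')$. $\square$

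We shall use the following fact.

(T) *A continuous nonnegative quasiconvex function on a linear space that vanishes on a subspace $Z$ is invariant under translations by $Z$.*

Indeed, its nonempty sublevel sets are closed convex sets containing $Z$.

**Lemma 3.** *Let $r$ be nonnegative, quasiconvex and $C^m$ near $0$, with $r(0)=0$. Then the sets*
$$M^k:=\{y: r(ty)=o(|t|^k)\text{ as }t\to0\},\qquad 0\le k\le m,$$
*are subspaces, and $M^0=M^1=\mathbb R^n$. Moreover, there is a nonnegative function $\omega(x)=o(\|x\|^m)$ such that, near $0$,*
$$\operatorname{dist}(x,M^k)^k\le Cr(x)+\omega(x),\qquad 1\le k\le m.\tag{2}$$

**Proof.** The first statements follow from $r(t(y+z))\le\max\{r(2ty),r(2tz)\}$ and $\nabla r(0)=0$.

For $1\le k<m$, let $V_k$ be the orthogonal complement of $M^k$ in $M^{k-1}$, and let $V_m:=M^{m-1}$. Write $x=\sum x_k$ with $x_k\in V_k$, and put $\delta_\varepsilon x:=\sum\varepsilon^{1/k}x_k$. Since $V_k\subset M^{k-1}$, for each fixed $x$ we have
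$$0\le r(\delta_\varepsilon x)\le\max_k r(m\varepsilon^{1/k}x_k)=O(\varepsilon)\qquad(\varepsilon\to0^+).\tag{3}$$

Let $T$ be the Taylor polynomial of $r$ of degree $m$. Then $r(\delta_\varepsilon x)-T(\delta_\varepsilon x)=o(\varepsilon)$ uniformly on bounded sets. Also, $T(\delta_\varepsilon x)$ is a finite sum $\sum_w\varepsilon^wT_w(x)$ with polynomials $T_w$, and (3) forces $T_w=0$ for $w<1$. Thus
$$\varepsilon^{-1}r(\delta_\varepsilon x)\to P(x):=T_1(x)\quad\text{uniformly on bounded sets.}\tag{4}$$
The polynomial $P$ is nonnegative and quasiconvex, and $P(\delta_\varepsilon x)=\varepsilon P(x)$.

The zero set $Z$ of $P$ is convex and contains $0$. A polynomial vanishing on a segment vanishes on the whole line, so $Z$ is a subspace. Being invariant under $\delta_\varepsilon$, it is the sum of the spaces $Z\cap V_k$. For $y\in V_k$ we have $P(y)=\lim_{t\to0^+}r(ty)/t^k$, so $Z\cap V_k=M^k\cap V_k$. Therefore $Z=M^m$.

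Put
$$G(x):=\sum_{k<m}\|x_k\|^k+\operatorname{dist}(x_m,M^m)^m,\qquad H(x):=\sum_{k\le m}\|x_k\|^k.$$
By (T), homogeneity and compactness, $P\ge2cG$ for some $c>0$. Writing $x=\delta_{H(x)}\hat x$ with $H(\hat x)=1$, we get $r(x)=P(x)+o(H(x))$ from (4). Since $H(x)\le G(x)+\|x\|^m$, it follows that
$$r(x)\ge cG(x)-o(\|x\|^m).$$
Finally, $\operatorname{dist}(x,M^k)^k\le CG(x)$ for $\|x\|\le1$, because $\|x_j\|^k\le\|x_j\|^j$ when $j\le k$. $\square$

**Corollary 4.** *Let $\varphi$ be as in Lemma 2. For $1\le k\le m$, define*
$$N^k:=\{y: D^j\varphi(0)y^j=0\text{ for }1\le j\le k\}.$$
*Then $N^k=a^\perp\cap M^k$, so $N^k$ is a subspace. If $k\ge3$ is odd, then $N^k=N^{k-1}$. If $k\ge2$ and $h_k(z):=D^k\varphi(0)z^k$, then*
$$N^k=\{y\in N^{k-1}:\langle\nabla h_k(z),y\rangle=0\text{ for all }z\in N^{k-1}\}.\tag{5}$$

**Proof.** A vector $y$ lies in $N^k$ exactly when $\varphi(ty)=o(|t|^k)$. So (1) gives the first statement.

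Let $k\ge2$. On $N^{k-1}$ we have $h_k(z)=k!\lim_{t\to0^+}r(tz)/t^k$. Hence $h_k$ is nonnegative and quasiconvex there, with zero set $N^k$. For odd $k$ it must vanish on $N^{k-1}$. The inclusion $\subset$ in (5) follows from (T). The opposite inclusion follows by taking $z=y$ and using Euler's identity. $\square$

## 3. Multiobjective optimization

We consider the problem
$$\min\{f(x):x\in S\},\qquad S:=\{x\in\mathbb R^n: g_j(x)\le0,\ j\in J\}.\tag{6}$$
Here $f=(f_1,\dots,f_p)$, the set $J$ is finite, all functions are locally Lipschitz, and $\mathbb R^p$ is ordered by $\mathbb R^p_+$. After translations, the feasible point under study is $0$ and $f(0)=0$. Inactive constraints are discarded, so $g_j(0)=0$ for all $j\in J$. Put
$$I:=\{1,\dots,p\},\qquad\Phi(x):=\max_{i\in I}f_i(x).$$

**Definition 5.** Let $\sigma\ge1$ be real. The point $0$ is a *strict local Pareto minimizer of order $\sigma$*, written $0\in\operatorname{StrL}(\sigma,f,S)$, if there is $\alpha>0$ such that $\Phi(x)\ge\alpha\|x\|^\sigma$ for all $x\in S$ near $0$. The infimum of all such $\sigma$ is the *exact order*. It equals $\infty$ if there is no such $\sigma$.

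For integer $\sigma$ this agrees with [3] and [1, Definition 9(a)], since the distance from $0$ to $f(x)+\mathbb R^p_+$ in the maximum norm is $\Phi(x)_+$. The lower derivative of [1,2] is
$$\underline d^\sigma\varphi(0;y):=\liminf_{(t,v)\to(0^+,y)}\frac{\varphi(tv)-\varphi(0)}{t^\sigma}.$$
It is lower semicontinuous in $y$. The upper derivative $\overline d^\sigma$ is defined with $\limsup$.

A standard penalty argument turns constraints into objectives.

**Proposition 6.** *Suppose that*
$$\operatorname{dist}(x,S)\le C\max_{j\in J}g_j(x)_+\quad\text{near }0.\tag{7}$$
*Then $0\in\operatorname{StrL}(\sigma,f,S)$ if and only if $0\in\operatorname{StrL}(\sigma,(f,g),\mathbb R^n)$. Condition (7) holds if the $g_j$ are $C^1$ and some $y$ satisfies $\langle\nabla g_j(0),y\rangle<0$ for all $j$.*

**Proof.** The "if" part is clear, since $g_j\le0$ on $S$. Conversely, for $x$ near $0$, let $\varepsilon$ be the largest of the numbers $\Phi(x)_+$ and $g_j(x)_+$. Choose $x'\in S$ with $\|x-x'\|\le C\varepsilon$. Then $\alpha\|x'\|^\sigma\le\Phi(x')\le C\varepsilon$, and so $\|x\|^\sigma\le C\varepsilon$.

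For the last statement, $g_j(x+sy)\le g_j(x)-cs$ for small $x$ and small $s\ge0$. Take $s=c^{-1}\max_jg_j(x)_+$. $\square$

From now until the end of Section 6 we assume:

**(A)** $S=\mathbb R^n$, and each $f_i$ is $m$-admissible at $0$.

Let $a_i:=\nabla f_i(0)$, and let $u_i,r_i,M_i^k,N_i^k$ be the objects attached to $f_i$ in Section 2.

**Definition 7.** The *critical cones* $K_1\supset\dots\supset K_m$ and the *levels* $\mu_i$ are defined simultaneously. Put
$$K_1:=\{y:\langle a_i,y\rangle\le0\text{ for all }i\in I\}.$$
Let $\mu_i$ be the first $k\le m$ such that $\langle a_i,\cdot\rangle$ vanishes identically on $K_k$, with $\mu_i:=\infty$ if there is none. For $2\le k\le m$, put
$$K_k:=\{y\in K_{k-1}: D^jf_i(0)y^j=0\text{ whenever }j\ge2\text{ and }j\mu_i=k\}.\tag{8}$$

Formula (8) involves only levels $\mu_i\le k/2$, so the definition is not circular.

**Proposition 8.** *For $1\le k\le m$ we have*
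$$K_k=K_1\cap\bigcap_{i:\ \mu_i\le k}N_i^{\lfloor k/\mu_i\rfloor},\tag{9}$$
*and the indices with $\mu_i=k$ may be omitted. In particular, $K_k$ is a polyhedral cone. If $k\ge3$ is odd, then $K_k=K_{k-1}$.*

**Proof.** Let $y\in K_k$ and $\mu_i\le k$. Then $\langle a_i,y\rangle=0$, because $y\in K_{\mu_i}$. Also $D^jf_i(0)y^j=0$ for $2\le j\le k/\mu_i$, because $y\in K_{j\mu_i}$. This proves the inclusion $\subset$. Conversely, every equation imposed by (8) up to step $k$ belongs to an index with $\mu_i<k$, and it holds on $N_i^{\lfloor k/\mu_i\rfloor}$.

If $k=j\mu_i$ is odd and $j\ge2$, then $j$ is odd and $j\ge3$. Hence $K_{k-1}\subset N_i^{j-1}=N_i^j$ by Corollary 4, and step $k$ changes nothing. $\square$

## 4. Necessary optimality conditions

**Theorem 9.** *Assume (A). Let $1\le\sigma\le m$, $l:=\lfloor\sigma\rfloor$ and $y\in\operatorname{ri}K_l$. Then there is a curve $x(t)=ty+o(t)$ such that*
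$$\Phi(x(t))_+=o(t^\sigma)\quad\text{as }t\to0^+.\tag{10}$$
*Consequently, if $0\in\operatorname{StrL}(\sigma,f,\mathbb R^n)$, then $K_l=\{0\}$.*

**Proof.** Define
$$\gamma:=\frac{\log\sigma}{\log(l+1)}\in[0,1),\qquad\theta_k:=\Big(\frac{l+1}{k+1}\Big)^\gamma\quad(0\le k\le l).$$
Then $\sigma=\theta_0\ge\dots\ge\theta_l=1$, with strict inequalities if $\sigma>1$. Choose $y_k\in\operatorname{ri}K_k$ for $1\le k<l$, put $y_l:=y$, and set
$$x(t):=\sum_{k=1}^lt^{\theta_k}y_k=ty+o(t).$$

Fix $i\in I$ and let $\mu:=\min\{\mu_i,l+1\}$. We claim that
$$r_i(x(t))=o(t^{\theta_{\mu-1}}).\tag{11}$$
By quasiconvexity, it is enough to prove this bound for each $r_i(lt^{\theta_k}y_k)$.

If $k<\mu$, the bound follows from $\nabla r_i(0)=0$ and $\theta_k\ge\theta_{\mu-1}$.

Suppose that $k\ge\mu$, so that $\mu=\mu_i$, and let $j:=\lfloor k/\mu\rfloor+1\ge2$. By (9), $y_k\in M_i^{j-1}$. If $j\le m$, Taylor's formula gives $r_i(lt^{\theta_k}y_k)=O(t^{j\theta_k})$. Since $k+1\le j\mu$, we have
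$$j\theta_k\ge j\Big(\frac{l+1}{j\mu}\Big)^\gamma=j^{1-\gamma}\theta_{\mu-1}>\theta_{\mu-1},$$
as needed. If $j>m$, then $\mu=1$ and $k=l=m=\sigma$. The bound then reads $r_i(lty)=o(t^m)$, which holds because $y\in M_i^m$. This proves (11).

All the $y_k$ lie in $K_1$, so $\langle a_i,y_k\rangle\le0$. If $\mu=1$, then (1) and (11) give $f_i(x(t))_+=o(t^\sigma)$. If $\mu\ge2$, the functional $\langle a_i,\cdot\rangle$ is nonpositive and not identically zero on $K_{\mu-1}$. It is therefore negative at the relative interior point $y_{\mu-1}$, and
$$\langle a_i,x(t)\rangle\le-ct^{\theta_{\mu-1}}.$$
By (1) and (11), $f_i(x(t))<0$ for small $t>0$. This proves (10).

If $K_l\ne\{0\}$, we can take $y\ne0$, and (10) excludes a strict minimum of order $\sigma$. $\square$

## 5. Sufficient optimality conditions

We use Hoffman's lemma [18]: the distance to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the largest violation.

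**Theorem 10.** *Assume (A). Then, as $x\to0$,*
$$\operatorname{dist}(x,K_k)^k\le C\,\Phi(x)_++o(\|x\|^m),\qquad1\le k\le m.\tag{12}$$
*Consequently, if $K_k=\{0\}$, then $0\in\operatorname{StrL}(k,f,\mathbb R^n)$.*

**Proof.** Choose one function $\omega$ for which (2) holds for all the $r_i$, and put $\varepsilon:=\Phi(x)_++\omega(x)$. Near $0$ we have $\varepsilon\le1$ and $u_i\ge1/2$. Hence
$$\langle a_i,x\rangle+r_i(x)\le2\varepsilon\qquad(i\in I).\tag{13}$$
We show by induction that $\operatorname{dist}(x,K_k)\le C\varepsilon^{1/k}$. Since $r_i\ge0$, we have $\langle a_i,x\rangle\le2\varepsilon$ for all $i$. Hoffman's lemma then settles the case $k=1$.

Let $k\ge2$. Take an index with $\mu_i<k$ and put $j_i:=\lfloor k/\mu_i\rfloor$. Since $a_i\perp K_{\mu_i}$, the induction hypothesis gives
$$|\langle a_i,x\rangle|\le C\varepsilon^{1/\mu_i}.$$
Then $r_i(x)\le C\varepsilon^{1/\mu_i}$ by (13), and (2) yields
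$$\operatorname{dist}(x,M_i^{j_i})\le C\varepsilon^{1/(j_i\mu_i)}\le C\varepsilon^{1/k}.$$

By Proposition 8 and Corollary 4, $K_k$ is the solution set of the linear system
$$\langle a_i,y\rangle\le0\quad(i\in I);\qquad\langle a_i,y\rangle=0,\ \ y\in M_i^{j_i}\quad(\mu_i<k).$$
The point $x$ violates each of these conditions by at most $C\varepsilon^{1/k}$. Hoffman's lemma completes the induction and proves (12).

If $K_k=\{0\}$, the left side of (12) equals $\|x\|^k$ and absorbs the term $o(\|x\|^m)$. $\square$

## 6. Characterizations of strict local Pareto minima

**Theorem 11.** *Assume (A), and let $1\le\sigma\le m$. Then*
$$\{y:\underline d^\sigma\Phi(0;y)\le0\}=K_{\lfloor\sigma\rfloor},\tag{14}$$
*and the following conditions are equivalent:*

(a) $0\in\operatorname{StrL}(\sigma,f,\mathbb R^n)$;

(b) $K_{\lfloor\sigma\rfloor}=\{0\}$;

(c) $0\in\operatorname{StrL}(\lfloor\sigma\rfloor,f,\mathbb R^n)$.

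**Proof.** Let $l:=\lfloor\sigma\rfloor$. By Theorem 9, the left side of (14) contains $\operatorname{ri}K_l$. Being closed, it contains $K_l$.

Conversely, if $\underline d^\sigma\Phi(0;y)\le0$, there are $t_\nu\to0^+$ and $v_\nu\to y$ with $\Phi(t_\nu v_\nu)_+=o(t_\nu^l)$. Dividing (12), with $k=l$, by $t_\nu^l$ gives $\operatorname{dist}(v_\nu,K_l)\to0$. Hence $y\in K_l$.

The implications (a)$\Rightarrow$(b) and (b)$\Rightarrow$(c) are Theorems 9 and 10, and (c)$\Rightarrow$(a) is immediate. $\square$

By Proposition 6, the equivalence extends to $m$-admissible constraints satisfying (7): one forms the cones for $(f,g)$. It also covers objectives that are finite maxima of $m$-admissible functions, since $\Phi$ is then locally the maximum of all the active pieces.

The levels have a direct meaning. They measure how much one objective can gain for a given loss in the others.

**Corollary 12.** *Assume (A), and let $0\in\operatorname{StrL}(m,f,\mathbb R^n)$.*

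(a) *The exact order is the first $k$ with $K_k=\{0\}$. It is attained, and it is $1$ or an even integer.*

(b) *For each $i$, the number $\mu_i$ is the least $\sigma\ge1$ such that $-f_i(x)\le C\,\Phi(x)^{1/\sigma}$ near $0$ for some $C$.*

**Proof.** Part (a) follows from Theorem 11 and Proposition 8.

For (b), note that $K_m=\{0\}$, so $\mu_i\le m$. Since $\|x\|^m\le C\Phi(x)$, formulas (1) and (12) give
$$-f_i(x)\le2|\langle a_i,x\rangle|\le C\operatorname{dist}(x,K_{\mu_i})\le C\,\Phi(x)^{1/\mu_i}.$$
If $1\le\sigma<\mu_i$, then $\langle a_i,y\rangle<0$ for $y\in\operatorname{ri}K_{\lfloor\sigma\rfloor}$. Along the curve of Theorem 9 we then have $-f_i\ge ct$ and $\Phi=o(t^\sigma)$. $\square$

**Example 13.** Consider the convex objectives
$$f_1=x_1+x_2^2,\qquad f_2=-x_1+x_3^{10},\qquad f_3=-x_2+x_3^4$$
on $\mathbb R^3$. Here $K_1=\{y_1=0,\ y_2\ge0\}$, so $\mu_1=\mu_2=1$. The second derivative of $f_1$ gives $K_2=\{y_1=y_2=0\}$, so $\mu_3=2$. The cone next changes at step $4\mu_3=8$, when the fourth derivative of $f_3$ gives $K_8=\{0\}$.

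Thus the exact order is $8$, and $\Phi(0,t^4,t)=t^8$ for small $t$. In contrast, $\Phi$ grows like $t^4$ along the $x_3$-axis. The only stationary Lagrangian, up to a factor, is $f_1+f_2$, and it grows like $t^{10}$ there.

**Remark 14.** Suppose that all the $a_i$ are nonzero, and let $k\ge2$. Perturbing $y$ in the directions $\pm a_i$ shows that
$$\underline d^kf_i(0;y)=-\infty\ \text{ if }\langle a_i,y\rangle\le0,\qquad\overline d^kf_i(0;y)=\infty\ \text{ if }\langle a_i,y\rangle\ge0.$$
So the componentwise sufficient conditions of [1] hold only if $K_1=\{0\}$. The necessary conditions of order $k$ hold as soon as there is no $y$ with $\langle a_i,y\rangle<0$ for all $i$. In Example 13 the former fail at every order, and the latter hold at every order $k\ge2$.

Quasiconvexity alone is not enough in Theorem 11. For the single objective $x^3$ on $\mathbb R$, formula (8) gives $K_3=\{0\}$.

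## 7. Computation of the exact order

Running times refer to the Turing model, with rational numbers written in binary. Admissibility is assumed of the input and is not verified by the algorithm.

**Theorem 15.** *Fix $d$. There is a polynomial-time algorithm with the following input and output. The input is a problem (6), whose objectives and constraints are rational polynomials of degree at most $d$, together with a rational feasible point at which the objectives and the active constraints are admissible. The output is the exact order of that point, which is $1$, an even integer, or $\infty$. The numbers $n$, $p$ and $|J|$ are part of the input, and no constraint qualification is needed.*

**Proof.** Translate the point to $0$. Since the data are polynomials, the cones $K_k$ are defined for all $k$, and $N_i^k=N_i^d$ for $k\ge d$.

*Step 1: the subspaces.* We have $N_i^1=a_i^\perp$. Given a rational basis of $N_i^{k-1}$, express $z$ in (5) in this basis and equate all coefficients to zero. This gives $O(n^{d-1})$ linear equations for $N_i^k$. There are at most $d$ rounds, so all the $N_i^k$ are found in polynomial time.

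*Step 2: no constraints.* Start with $K_1$ and an empty list. Whenever a cone $K_k$ is formed, examine each $i$ that has no level yet, and test by linear programming whether the system
$$y\in K_k,\qquad\langle a_i,y\rangle\le-1$$
is infeasible. If it is, set $\mu_i:=k$ and add $2k,\dots,dk$ to the list. Then remove the smallest number $k'$ from the list. Form $K_{k'}$ by intersecting the current cone with all $N_i^j$ such that $2\le j\le d$ and $j\mu_i=k'$.

By (8) and (9), the cone does not change at the indices that are skipped. At most $pd$ numbers ever enter the list. The $s$-th smallest distinct level is at most $d^{s-1}$, so all these numbers are at most $d^p$ and have polynomial length. Every linear program uses only the $a_i$ and the equations from Step 1.

Whether $K_k=\{0\}$ is decided by the $2n$ systems $y\in K_k$, $\pm y_s\ge1$. We return the first such $k$, or $\infty$ if the list is exhausted before one is found. This is correct by Theorem 11 and Corollary 12.

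*Step 3: constraints.* Apply Steps 1 and 2 to the active constraints alone, running until the list is empty. Let $K_\infty$ be the final cone and let $J_0$ be the set of constraints of finite level. Put
$$E:=\bigcap_{j\in J_0}N_j^d,$$
with $E:=\mathbb R^n$ if $J_0=\emptyset$. Then $K_\infty\subset E$ by (9).

If $x\in S$ is near $0$, quasiconvexity gives $g_j(tx)\le0$ for $0\le t\le1$. By (14), $x\in K_\infty$. So the problem may be restricted to $E$.

On $E$ the constraints with $j\in J_0$ vanish identically and can be dropped. The others satisfy $\langle\nabla g_j(0),y\rangle<0$ for $y\in\operatorname{ri}K_\infty$. Hence Proposition 6 applies on $E$.

Restriction to $E$ preserves admissibility: if $a\perp E$ in (1), then $\varphi=ur\ge0$ on $E$ near $0$. We may therefore apply Steps 1 and 2 on $E$ to the objectives and the remaining constraints together. $\square$

The output can be exponential in $n$. For even $d$, a convex version of Kollár's example [7], with the objectives $x_1^d$ and $x_i^d-x_{i-1}$ for $2\le i\le n$, has $\mu_i=d^{i-1}$ and exact order $d^n$.

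The procedure also gives exact information when the point is not isolated in the set $\{\Phi\le0\}$.

**Corollary 16.** *Let $f_1,\dots,f_p$ be convex polynomials of degree at most $d$ vanishing at $0$, and let $Z:=\{\Phi\le0\}$. Let $k^*$ be the first index at which the cones $K_k$ reach their final value $K_\infty$. For $\sigma\ge1$, an estimate*
$$\operatorname{dist}(x,Z)^\sigma\le C\,\Phi(x)_+\quad\text{near }0$$
*holds if and only if $\sigma\ge k^*$. For fixed $d$ and rational coefficients, $k^*$ is computable in polynomial time.*

**Proof.** By (14), $Z\subset K_\infty$. If $\sigma<k^*$, then $\operatorname{ri}K_{\lfloor\sigma\rfloor}$ contains a vector outside $K_\infty$. The corresponding curve of Theorem 9 violates the estimate.

For the converse, take $m\ge\max\{d,k^*\}$, and use (1) with $u_i=1$ and $r_i=f_i-\langle a_i,\cdot\rangle$. By (T), $r_i$ is invariant under translations by $M_i^m=M_i^d$, and so are the distances in (2). For $x\perp M_i^m$ near $0$, the case $k=m$ of (2) gives $\|x\|^m\le Cr_i(x)$. Hence (2) holds with $\omega=0$. The proof of Theorem 10 now gives
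$$\operatorname{dist}(x,K_\infty)\le C\,\Phi(x)_+^{1/k^*}.$$

Define $E\supset K_\infty$ as in Step 3 above, with the $f_i$ as constraints, and let $x'$ be the projection of $x$ onto $E$. Both $\|x-x'\|$ and $\Phi(x')_+$ are at most $C\Phi(x)_+^{1/k^*}$. Since (7) holds on $E$, we also have $\operatorname{dist}(x',Z)\le C\Phi(x')_+$. This proves the estimate. Step 2 computes $k^*$. $\square$

## 8. Problems without convexity

We now take $S=\mathbb R^n$ and drop admissibility. For $C^m$ objectives, strictness of order $m$ depends only on the Taylor polynomials of degree $m$. Accordingly, let $\mathrm{Strict}(m,p)$ be the following problem: given $n$ and $p$ rational polynomials on $\mathbb R^n$, of degree at most $m$ and vanishing at $0$, decide whether $0\in\operatorname{StrL}(m,f,\mathbb R^n)$.

For polynomial objectives, write
$$f_i(x)=\langle a_i,x\rangle+q_i(x)+c_i(x)+O(\|x\|^4),$$
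where $q_i(x)=\langle Q_ix,x\rangle$ with $Q_i$ symmetric, and $c_i$ is a cubic form. The first proposition is a primal form of the classical second-order condition [6].

**Proposition 17.** *The point $0$ fails to be strict of order $2$ if and only if there are $y,w$ such that*
$$\|y\|^2=1,\qquad\langle a_i,y\rangle\le0,\qquad\langle a_i,w\rangle+q_i(y)\le0\qquad(i\in I).\tag{15}$$

**Proof.** If (15) holds, then $\Phi(ty+t^2w)_+=o(t^2)$.

Conversely, suppose that $\Phi(t_\nu y_\nu)_+=o(t_\nu^2)$, where $t_\nu\to0^+$ and the unit vectors $y_\nu$ tend to $y$. Then $\langle a_i,y\rangle\le0$ and $\langle a_i,y_\nu/t_\nu\rangle+q_i(y)\le o(1)$. The cone $\{(\langle a_i,w\rangle)_{i\in I}:w\in\mathbb R^n\}+\mathbb R^p_+$ is polyhedral, hence closed. It therefore contains $(-q_i(y))_{i\in I}$. $\square$

**Proposition 18.** *Let $p=2$, and suppose that $0$ is not strict of order $2$. Then $0$ is strict of order $3$ if and only if, after a possible exchange of the objectives, one of the following holds for some $y\ne0$:*

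(a) *$a_2=0$, $Q_2$ is positive semidefinite with kernel $\mathbb Ry$, and $\langle a_1,y\rangle<0<c_2(y)$;*

(b) *$a_1=a_2=0$, $\ker Q_1\cap\ker Q_2=\mathbb Ry$, $c_1(y)c_2(y)<0$, and $|c_2(y)|q_1+|c_1(y)|q_2$ is positive definite on $y^\perp$.*

**Proof.** Assume that $0$ is strict of order $3$. There is no common descent direction, so $0$ lies on the segment $[a_1,a_2]$.

*Case 1: $a_1\ne a_2$.* Near $0$, the set $H:=\{f_1=f_2\}$ is a smooth hypersurface on which $\Phi$ is smooth. A smooth function with a strict minimum of order $3$ has a positive definite Hessian. Otherwise it would equal $bt^3+O(t^4)$ along a regular curve, which fails for one sign of $t$. Hence $\Phi(x')\ge c\|x'\|^2$ on $H$ near $0$.

Suppose that both gradients are nonzero. Then some convex combination $L:=\lambda_1f_1+\lambda_2f_2$ with $\lambda_1,\lambda_2>0$ has $\nabla L(0)=0$. If $x'$ is a point of $H$ nearest to $x$, then
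$$\Phi(x)\ge L(x)+\min\{\lambda_1,\lambda_2\}\,|f_1(x)-f_2(x)|\ge\Phi(x')+c\|x-x'\|.$$
This gives order $2$, contrary to the hypothesis. So we may assume that $a_2=0\ne a_1$.

On each ray with $\langle a_1,v\rangle<0$, we have $f_2(tv)\ge\alpha t^3\|v\|^3$ for small $t>0$. Thus $q_2\ge0$ on an open half-space, and hence everywhere. The form $q_2$ is positive definite on the tangent space $a_1^\perp$ of $H$. It is singular on $\mathbb R^n$, because order $2$ fails. Its kernel is therefore a line $\mathbb Ry$ with $\langle a_1,y\rangle<0$, and then $c_2(y)>0$. This is (a).

*Case 2: $a_1=a_2=0$.* By Proposition 17, there is $y\ne0$ with $q_1(y),q_2(y)\le0$. For any such $y$ and any $w$,
$$f_i\big(\pm(ty+t^2w)\big)=t^2q_i(y)\pm t^3b_i(w)+O(t^4),\qquad b_i(w):=2\langle Q_iy,w\rangle+c_i(y).$$
Order $3$ forces $b_1(w)b_2(w)<0$ for every $w$. An affine function without zeros is constant, so
$$Q_1y=Q_2y=0,\qquad c_1(y)c_2(y)<0.$$
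Thus $\{q_1\le0,\ q_2\le0\}=\ker Q_1\cap\ker Q_2$. The odd function $c_1$ has no zero on the unit sphere of this subspace, so the subspace is a line $\mathbb Ry$.

For $w\perp y$ we have
$$f_i(sy+w)=q_i(w)+c_i(y)s^3+o(\|w\|^2+|s|^3).\tag{16}$$
Suppose that the combination in (b) is nonpositive at some nonzero $w\perp y$. Choose $s$ with $q_1(w)+c_1(y)s^3=0$. Then $q_2(w)+c_2(y)s^3\le0$. Also $s\ne0$, since $w\notin\mathbb Ry$. By (16), $\Phi(tsy+t^{3/2}w)_+=o(t^3)$, a contradiction. This proves (b).

*Sufficiency.* Suppose that (a) holds and order $3$ fails. Take nonzero $x_\nu\to0$ with $\Phi(x_\nu)_+=o(\|x_\nu\|^3)$, and let $v$ be a limit point of $x_\nu/\|x_\nu\|$. Since $q_2\ge0$, we obtain $\langle a_1,v\rangle\le0$, $q_2(v)=0$ and $c_2(v)\le0$. This contradicts (a).

If (b) holds, then $\max_i(q_i(w)+c_i(y)s^3)>0$ for all $(s,w)\ne0$ with $w\perp y$. By weighted homogeneity, this maximum is at least $c(\|w\|^2+|s|^3)$. Now (16) gives order $3$. $\square$

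Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to deciding existential sentences over the ordered field $\mathbb R$. The class $\forall\mathbb R$ consists of their complements and contains coNP. We use three known results.

**(F1)** For fixed $k$, the real solvability of $k$ rational equations of degree at most $2$, in any number of variables, is decidable in polynomial time [19]. See [20] for the homogeneous case.

**(F2)** It is $\exists\mathbb R$-complete to decide whether finitely many rational quadratic polynomials have a common zero in the closed unit ball [16]. Homogenize them with a variable $x_0$ and add the form $\|x\|^2+z^2-x_0^2$. It follows that deciding whether quadratic forms have a common nontrivial real zero is also $\exists\mathbb R$-complete.

**(F3)** A formula with one block of quantifiers, one free variable and integer polynomials of bounded degree is equivalent to a quantifier-free formula whose integer coefficients have at most $2^L$ bits. Here $L$ is polynomial in the length of the formula [21, Theorem 14.16].

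**Theorem 19.** *Fix positive integers $m$ and $p$. If $m\le2$, or if $m=3$ and $p\le2$, then $\mathrm{Strict}(m,p)$ is decidable in polynomial time. In all other cases it is $\forall\mathbb R$-complete.*

**Proof.** *Polynomial cases.* Order $1$ is equivalent to $K_1=\{0\}$, which is decided by linear programming. For order $2$, adding squared slack variables turns (15) into $2p+1$ quadratic equations, and (F1) applies. For $m=3$ and $p=2$, we first test order $2$ and then check the conditions of Proposition 18 by rational linear algebra. The case $m=3$, $p=1$ follows by repeating the objective.

*Membership in $\forall\mathbb R$.* The point $0$ is strict of order $m$ if and only if some $\delta>0$ satisfies
$$\forall x\ \Big[\|x\|^2\le\delta\ \Rightarrow\ \bigvee_{i\in I}\big(f_i(x)\ge0\ \wedge\ f_i(x)^2\ge\delta\|x\|^{2m}\big)\Big].$$
If a value of $\delta$ works, so does every smaller positive value. By (F3) and Cauchy's bound for roots, it suffices to test $\delta=2^{-2^{L+1}}$. This number is defined by $L+1$ successive squarings of $1/2$. We thus obtain a universal sentence of polynomial length.

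*Hardness.* Let $\langle B_jx,x\rangle$, $1\le j\le N$, be rational quadratic forms. If $m\ge4$, take all the objectives equal to $\sum_j\langle B_jx,x\rangle^2$. Then $0$ is strict of order $m$ exactly when the forms have no common nontrivial zero.

For $m=3$ and $p\ge3$, it suffices to treat $p=3$, since objectives may be repeated. We pass to a cubic on a ball, as in Nesterov's NP-hardness argument [22]. The variables are $s\in\mathbb R$, $x\in\mathbb R^n$ and $Y\in\mathbb R^{n\times n}$, with the Frobenius inner product on matrices. Put
$$f_1:=-s,\qquad f_2:=\|x\|^2+\|Y\|^2+\sum_j\langle B_j,Y\rangle^2-3s^2,\qquad f_3:=2s^3-\langle Y,xx^T\rangle.$$
Each objective is homogeneous of degree at most $3$. By compactness of the unit sphere, $0$ is strict of order $3$ exactly when no nonzero point satisfies $f_1,f_2,f_3\le0$.

Such a point must have $s>0$, and we may scale it so that $s=1$. Then
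$$2\le\langle Y,xx^T\rangle\le\|Y\|\,\|x\|^2\le\|Y\|\,(3-\|Y\|^2)\le2.$$
Equality throughout gives $\|Y\|=1$, $\|x\|^2=2$ and $Y=xx^T/2$. Now $f_2\le0$ forces $\langle B_jx,x\rangle=0$ for all $j$. Conversely, a common zero $x$ with $\|x\|^2=2$ gives such a point, with $s=1$ and $Y=xx^T/2$. By (F2), the problem is $\forall\mathbb R$-hard. $\square$

## 9. Problems without differentiability

A *simple stochastic game* [23] is a finite directed graph with a starting vertex $v_0$ and two sinks $s_0,s_1$. Every other vertex $v$ has two successors $v',v''$ and is of type max, min or average. Choosing one successor at each max and min vertex, and moving with equal probabilities at average vertices, defines a Markov chain. The game is *stopping* if all these chains reach a sink with probability one from every vertex.

A stopping game has a unique value vector $(w_v)$ with entries in $[0,1]$. It satisfies $w_{s_0}=0$ and $w_{s_1}=1$, and every other $w_v$ is the maximum, minimum or mean of $w_{v'}$ and $w_{v''}$, according to the type of $v$. Solving a game means deciding whether $w_{v_0}>1/2$, and the general problem reduces to the stopping case [23].

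Below, averages of exponents are encoded by quadratic inequalities. This idea is taken from the work of Allamigeon, Gaubert and Skomra on nonarchimedean semidefinite programs [24].

**Theorem 20.** *From a stopping game one can construct, in polynomial time, an unconstrained problem for which $0$ has exact order $4/(1+w_{v_0})$. Each objective is a rational affine function, or the sum of such a function and the Euclidean norm of a rational affine map. Consequently, a polynomial-time test of order $3$ for such convex objectives, with $n$ and $p$ part of the input, would solve simple stochastic games in polynomial time.*

**Proof.** Use a variable $x_v$ for each vertex and one further variable $z$. Take the objectives $-x_v$ for all $v$, together with
$$x_{s_1},\qquad\sqrt{1+x_{s_0}^2}-1,\qquad\sqrt{1+z^2}-1-x_{v_0}.$$
For each vertex $v$ that is not a sink, add:

- $x_v-x_{v'}$ and $x_v-x_{v''}$, if $v$ is of type max;
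- $x_v-x_{v'}-x_{v''}$, if $v$ is of type min;
- $\sqrt{4x_v^2+(x_{v'}-x_{v''})^2}-x_{v'}-x_{v''}$, if $v$ is of type average.

Put $e_v:=(1+w_v)/2\in[1/2,1]$, and let $0<\varepsilon\le1$. At the point with $x_v=\varepsilon^{e_v}$ and $z=\varepsilon^{e_{v_0}/2}$ we have $\Phi\le\varepsilon$. Hence the exact order is at least $2/e_{v_0}$.

Conversely, let $\|(x,z)\|\le1$ and $\Phi(x,z)\le\varepsilon$. Put $\xi_v:=\max\{x_v,\varepsilon\}$, so that $\xi_v\ge|x_v|$. At the sinks, $\xi_v\le3\varepsilon^{e_v}$. At vertices of the three types we have, respectively,
$$\xi_v\le3\min\{\xi_{v'},\xi_{v''}\},\qquad\xi_v\le3\max\{\xi_{v'},\xi_{v''}\},\qquad\xi_v\le3\sqrt{\xi_{v'}\xi_{v''}}.$$
The last inequality follows from $4x_v^2\le(2x_{v'}+\varepsilon)(2x_{v''}+\varepsilon)$.

At each max vertex choose a successor with the larger value, and at each min vertex choose one with the larger $\xi$. Let $h_v:=\log_3(\xi_v\varepsilon^{-e_v})$. Then $h_v\le1$ at the sinks. At any other vertex, $h_v$ is at most $1$ plus the expected value of $h$ after one step of the chosen chain. So $h_v$ is at most $1$ plus the expected time to reach a sink.

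There are finitely many chains and all of them stop, so $h_v\le C$ independently of $x$ and $\varepsilon$. Thus
$$|x_v|\le C\varepsilon^{e_v},\qquad z^2\le3(\varepsilon+x_{v_0})\le C\varepsilon^{e_{v_0}}.$$
Since $e_{v_0}/2\le1/2\le e_v$, we get $\|(x,z)\|\le C\varepsilon^{e_{v_0}/2}$. The exact order is therefore $2/e_{v_0}=4/(1+w_{v_0})$, and it is attained. In particular, $0$ is strict of order $3$ if and only if $w_{v_0}\ge1/3$.

It remains to adjust the threshold. Given a stopping game of value $w$, exchange the two sinks and the types max and min. This gives a stopping game of value $1-w$, whose zero sink we again call $s_0$. Add average vertices $b$ and $b'$ with successors $(v_0,b')$ and $(b,s_0)$, and start at $b$. The new game is stopping and has value $\frac23(1-w)$. This is less than $1/3$ exactly when $w>1/2$. $\square$
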